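\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\gcap}{g_{\mathrm{cap}}}
\newcommand{\gcup}{g_{\mathrm{cup}}}

\begin{document}

\title{The least energy of a turn for the two-legged copepod}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Larval copepods turn by beating their legs in a fluid where inertia is negligible. We study the least energy of a turn in the planar two-legged model of Balisacan, Chyba, Shanbrom and Wilkens, with their quadratic cost and with each leg confined to its own side of the body. Their simulations suggested that optimal turns follow a triangle in the plane of leg angles. We show that this holds up to $120^\circ$ and fails for every larger angle, and we describe the shape of all minimizers by elliptic integrals. We prove a lower bound on the energy that is asymptotically sharp both just above $120^\circ$, where the cost has a cube-root singularity, and for large cumulative angles. Just above $120^\circ$ the triangle uses about ten times the least energy. Finally, we settle the other question raised by those simulations: the path of a normal extremal of the unconstrained system is never an arc of an Euler elastica, apart from lines and circles.
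\end{abstract}

\maketitle

\section{Introduction}

A copepod nauplius steers with the same legs that propel it, and its turns have been recorded in detail by high-speed video \cite{Niimoto}. Models of the animal neglect inertia, so a leg motion that is simply retraced achieves nothing \cite{Purcell}. One sweep of the legs gives only a limited rotation. To turn further, the swimmer must bring its legs back along a different route and pay for the return trip.

Takagi \cite{Takagi} modeled the legs as stiff slender rods. Efficient strokes for swimming along a line were then studied by sub-Riemannian and numerical methods \cite{BBNR,BCRT}. Balisacan, Chyba, Shanbrom and Wilkens \cite{BCSW} treated a swimmer with two independent legs that can also rotate. They proved controllability and drew two conjectural conclusions from simulations \cite[Section 3.3]{BCSW}. The first is that the cheapest way to turn by a given angle follows a right triangle $\mathcal T$ in the plane of leg angles. The second is that certain normal extremals carry the swimmer along Euler elastica. We know of no later work on either question.

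Here we answer both for their model and cost. Write the least energy of a turn by $\Phi$ in time $2\pi$ as $\ell(\Phi)^2/4\pi$. We find that $\ell(\Phi)=3\Phi$ for $\Phi\le2\pi/3$, and that
\[
\ell\Big(\frac{2\pi}{3}+\varepsilon\Big)\ \ge\ 2\pi+\max\big\{(576\,\varepsilon)^{1/3},\ 12h\,\varepsilon\big\}\qquad(\varepsilon>0).
\]
The constant $h\in(1.66,1.9)$ is the minimum of an explicit function of one variable; numerically $h\approx1.84$. Neither $576$ nor $h$ can be increased (Theorem \ref{thm: bounds}). For instance, a turn of $121^\circ$ costs at least $80\%$ more energy than a turn of $120^\circ$.

Beyond $120^\circ$ the triangle is never optimal. Every minimizer is a $C^1$ curve made of a symmetric lasso, some number of copies of one rounded loop, and at most one extra oval (Theorem \ref{thm: synthesis}). This reduces the problem to a comparison of explicit candidates. Lastly, no normal extremal of the unconstrained system follows an elastica of non-constant curvature, even for a short time (Theorem \ref{thm: elastica}).

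Several of our tools have a history. Optimal gaits have been viewed as solutions of weighted isoperimetric problems in \cite{RH,CBH}, and extremal gaits with joint limits are computed in \cite{Wiezel}. Those works find candidates by first-order conditions and numerics, whereas we need to control all global minimizers, with free endpoints and any number of loops. The link between long-run optimal planar motion and weighted Cheeger sets is due to Bright \cite{Bright}, and $h$ is a constant of that kind. The hypotenuse of $\mathcal T$ is an abnormal curve of the type found by Montgomery \cite{Montgomery}. Our cube-root law, with its constant, matches the leading behavior of the flat Martinet sphere near the abnormal direction \cite{ABCK,BT}; for the copepod we obtain it as a global inequality. Cutting a corner and repairing the error with a small loop is an idea from \cite{LM,HLD}. The proof of Theorem \ref{thm: elastica} compares poles in a differential field, as in Liouville's theory of integration \cite{Rosenlicht}.

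\section{Methods}

\subsection{Model and Equations of Motion}
The swimmer has position $z=x+iy$, orientation $\phi\in\mathbb R$, and leg angles $\theta_1,\theta_2$ measured from the body. The controls are $u_j=\dot\theta_j$. We take the dynamics exactly as in \cite[equations (8)--(10)]{BCSW}. Put
\[
\delta=\tfrac12(\theta_2-\theta_1),\quad \sigma=\tfrac12(\theta_1+\theta_2),\quad \beta=\phi+\sigma,\quad c=\cos\delta,\quad s=\sin\delta .
\]
After substituting $\theta_1+\phi=\beta-\delta$ and $\theta_2+\phi=\beta+\delta$, those equations become
\begin{equation}\label{eq: motion}
\dot z=e^{i\beta}\Big(\frac{s}{2-c^2}\,\dot\delta-\frac{ic}{3}\,\dot\sigma\Big),\qquad
\dot\phi=-\frac{2-c^2}{3}\,\dot\sigma,\qquad \dot\beta=\frac{1+c^2}{3}\,\dot\sigma .
\end{equation}

\subsection{Optimal Control Framework}
The turning problem of \cite{BCSW} is to minimize
\[
E=\int_0^{2\pi}(u_1^2+u_2^2)\,dt\quad\text{subject to}\quad 0\le\theta_1\le\pi\le\theta_2\le2\pi,\quad \phi(2\pi)-\phi(0)=\Phi ,
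\]
with no other boundary conditions. By time reversal we may take $\Phi>0$. In the coordinates
\[
X=2\pi-\theta_1-\theta_2,\qquad Y=\theta_2-\theta_1-\pi,
\]
a leg motion is a curve $\gamma=(X,Y)$ in the square $Q=\{|X|+|Y|\le\pi\}$. By \eqref{eq: motion} it turns the swimmer by $W(\gamma)/12$, where
\[
W(\gamma)=\int_\gamma f(Y)\,dX,\qquad f(Y)=3+\cos Y .
\]
If $|\gamma|$ denotes Euclidean length, then $E\ge|\gamma|^2/4\pi$, with equality at constant speed. So the least energy is $\ell(\Phi)^2/4\pi$, where
\[
\ell(\Phi)=\min\{|\gamma| : \gamma\subset Q,\ W(\gamma)\ge12\Phi\}.
\]
Indeed, the minimum exists by the Arzel\`a--Ascoli theorem, and a \emph{minimizer} has $W=12\Phi$, since otherwise it could be truncated. A closed curve $\gamma$ is called a \emph{stroke}.

Let $Q^+=Q\cap\{Y\ge0\}$. Its boundary is the triangle $\mathcal T$. The hypotenuse joins $V_-=(-\pi,0)$ to $V_+=(\pi,0)$, and we call the other two edges the left and right \emph{sides}. If $\gamma$ is the counterclockwise boundary of $\Omega\subset Q^+$, Green's theorem gives
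\begin{equation}\label{eq: green}
W(\gamma)=\iint_\Omega\sin Y\,dX\,dY\le W(\mathcal T)=2\pi .
\end{equation}

\subsection{Multiplier Rule}
Since $Q$ is convex, the following elementary rule can replace the maximum principle with state constraints.

\begin{Lemma}\label{lem: multiplier}
Let $\gamma\colon[0,\ell]\to Q$ be a unit-speed minimizer and let $n=(-\dot Y,\dot X)$. There are $\lambda_0,\lambda\ge0$, not both zero, such that
\begin{equation}\label{eq: multiplier}
\int_0^\ell\big(\lambda_0\,\dot\gamma\cdot\dot\xi+\lambda\sin Y\;n\cdot\xi\big)\,dt\ \ge\ \lambda\big[f(Y)\,\xi_1\big]_0^\ell
\end{equation}
for every $\xi=(\xi_1,\xi_2)\in H^1$ for which $\gamma+\xi$ lies in $Q$.
\end{Lemma}

\begin{proof}
The curve minimizes $\mathcal E=\frac12\int|\dot\gamma|^2$ subject to $W\ge12\Phi$. Hence the convex set of pairs $(d\mathcal E(\xi),dW(\xi))$, which contains the origin, misses the open quadrant $(-\infty,0)\times(0,\infty)$. Separating the two sets gives $\lambda_0\,d\mathcal E\ge\lambda\,dW$. Integration by parts gives $dW(\xi)=[f\xi_1]_0^\ell-\int\sin Y\,n\cdot\xi\,dt$.
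\end{proof}

\section{Results}

For small turns the observation of \cite{BCSW} is correct.

\begin{Proposition}
For $0<\Phi\le2\pi/3$ we have $\ell(\Phi)=3\Phi$, and the minimizers are segments of the hypotenuse.
\end{Proposition}

\begin{proof}
We have $W(\gamma)\le4|\gamma|$, with equality only if $Y=0$ and $\dot X\ge0$. The full hypotenuse has $W=8\pi$.
\end{proof}

For a half turn, the motion proposed in \cite{BCSW} consists of two laps of $\mathcal T$ and the hypotenuse. Its energy is $\pi(3+2\sqrt2)^2\approx106.7$. A polygon already does much better.

\begin{example}\label{ex: octagon}
Let $O$ be the convex octagon with vertices $(\pm(a-d),0)$, $(\pm a,d)$, $(\pm a,\pi-a)$ and $(\pm e,\pi-e)$, traversed counterclockwise. Then
\[
\tfrac12|O|=\pi+\sqrt2\,a-(2-\sqrt2)d-(\sqrt2-1)e,\qquad
\tfrac12W(O)=a-d+\sin d+\sin a-\sin e+e\cos e .
\]
For $(a,d,e)=(1.37,1.04,0.62)$ we get $|O|<8.43$ and $W(O)>4.19>4\pi/3$. Following the hypotenuse and inserting three laps of $O$ therefore completes a half turn with $E<80$. For $(a,d,e)=(\frac{7\pi}{12},\frac\pi4,\frac\pi6)$ we get $|O|/W(O)<1.9$, compared with $|\mathcal T|/W(\mathcal T)=1+\sqrt2$.
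\end{example}

\subsection{Regularity of Minimizers}
Write $\dot\gamma=(\cos\omega,\sin\omega)$. We call $t\in(0,\ell)$ a \emph{contact} time if $\gamma(t)\in\partial Q$, and a \emph{free} time otherwise.

\begin{Proposition}\label{prop: regular}
Let $\gamma$ be a unit-speed minimizer with $\Phi>2\pi/3$. After reflecting in the $X$-axis if necessary, the following hold for some $r>0$.
\begin{enumerate}
\item The curve is $C^{1,1}$, runs from $V_-$ to $V_+$, and has $0<Y<\pi$ in between.
\item The angle $\omega$ is nondecreasing, with $\dot\omega=\sin Y/r$ at free times. It starts in $(0,\pi/4]$ and ends in $[2\pi N-\pi/4,2\pi N)$ for some integer $N\ge1$.
\item The contact times form finitely many points and intervals. Modulo $2\pi$, we have $\omega=3\pi/4$ on the right side and $\omega=5\pi/4$ on the left side.
\item The function $C=\cos Y-r\cos\omega$ is constant on free intervals, nonincreasing while $Y$ rises, and nondecreasing while $Y$ falls.
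\end{enumerate}
\end{Proposition}

\begin{proof}
Replacing $Y$ by $|Y|$ changes neither $|\gamma|$ nor $W$, so assume for now that $\gamma\subset Q^+$.

\emph{The multiplier $\lambda_0$ is not zero.} Otherwise \eqref{eq: multiplier} gives $\sin Y=0$ at free times, so $\gamma\subset\mathcal T$. Backtracking along $\mathcal T$ adds length and no rotation, so $\gamma$ is monotone on $\mathcal T$. Since $W>8\pi$, it passes through a vertex and covers part of a side. Cut that corner by a chord at distance $\epsilon$. This saves a length proportional to $\epsilon$. It changes $W$ by only $O(\epsilon^3)$, because $\sin Y$ vanishes at all three vertices. By \eqref{eq: green}, a circle of radius $O(\epsilon^{3/2})$ attached at a fixed interior point of the side restores the loss. The result is shorter than $\gamma$, a contradiction. So we take $\lambda_0=1$.

\emph{Smoothness.} Let $d$ be the distance from $\gamma$ to the line containing an edge of $Q$, and let $\nu$ be the inner normal of that edge. Use variations parallel to $\nu$ in \eqref{eq: multiplier}. Away from the opposite edge they give
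\begin{equation}\label{eq: d}
\ddot d\le\lambda\sin Y\;n\cdot\nu
\end{equation}
in the sense of distributions, with equality where $d>0$. A nonnegative semiconcave function is differentiable at its interior zeros, with derivative zero. Between the zeros $|\ddot d|\le\lambda$, so $\dot d$ is Lipschitz. Thus $\gamma$ is $C^{1,1}$ and is tangent to $\partial Q$ at contact times. Having unit speed, it meets no vertex at such a time. We have $\dot\omega=\lambda\sin Y$ at free times and $\dot\omega=0$ at almost every contact time.

If $Y$ vanished at an interior time, so would $\dot Y$. Uniqueness for the equation $\ddot\gamma=\lambda\sin Y\,n$ would then keep $\gamma$ on the hypotenuse, where $W\le8\pi$. So $Y>0$ at interior times. In particular the original minimizer did not cross the $X$-axis.

Now take $\xi=\varphi(t)(p-\gamma(t))$ in \eqref{eq: multiplier}, with $p\in Q$ and a cutoff $\varphi$ that shrinks to an endpoint. With $e_1=(1,0)$ we obtain
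\begin{equation}\label{eq: ends}
(\lambda fe_1-\dot\gamma)\cdot(p-\gamma)\ge0\ \text{ at }t=0,\qquad
(\dot\gamma-\lambda fe_1)\cdot(p-\gamma)\ge0\ \text{ at }t=\ell .
\end{equation}
Letting $p$ approach the endpoint along $\gamma$ gives $\lambda f\cos\omega\ge1$ at both ends. Hence $\lambda>0$, and we set $r=1/\lambda$.

The angle $\omega$ increases strictly on free intervals and lies in $\frac\pi4+\frac\pi2\mathbb Z$ at contact times. This gives the finiteness in (3). On a contact interval, or at an isolated contact, \eqref{eq: d} and $d\ge0$ force $n=\nu$, which completes (3). Statement (4) follows from $\dot C=-\sin\omega\,(\sin Y-r\dot\omega)$.

\emph{Endpoints.} If $\gamma(0)$ is interior to $Q$, then \eqref{eq: ends} gives $\omega(0)=0$. If not, $\dot\gamma(0)$ points into $Q$ and has $\cos\omega>0$. In both cases $\omega(0)\in(-\pi/2,\pi/4]$. Since $W>8\pi$, we have $\dot X<0$ somewhere, and since $\cos\omega(\ell)>0$, the angle $\omega$ passes through all of $[\pi/4,\pi]$. By (4),
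\[
r-1\le C|_{\omega=\pi}\le C|_{\omega=\pi/4}\le1-r/\sqrt2,
\]
so $r<\sqrt2$. Suppose $\gamma(\ell)\ne V_+$. Then $V_+-\gamma(\ell)$ makes an angle of at most $\pi/4$ with $e_1$. Taking $p=V_+$ in \eqref{eq: ends} gives $1\ge\lambda f/\sqrt2\ge\sqrt2/r$, a contradiction. Likewise $\gamma(0)=V_-$. The same uniqueness argument as above shows that $\gamma$ is not horizontal at either end, which completes (2).
\end{proof}

\subsection{Optimal Synthesis}
Fix $r>0$ and put $b=r/\sqrt2$. By an \emph{arc} we mean a curve of curvature $\sin Y/r$. In terms of its tangent angle $\omega$ it satisfies $\cos Y=C+r\cos\omega$ for a constant $C$. Its horizontal displacement between two angles is the elliptic integral
\[
I_{\omega_1}^{\omega_2}(C)=r\int_{\omega_1}^{\omega_2}\cos\omega\;G(C+r\cos\omega)\,d\omega,\qquad G(v)=(1-v^2)^{-1/2}.
\]
At $\omega=3\pi/4$ its height is $\pi-Z(C)$, where $Z(C)=\arccos(b-C)$. We name four kinds of arc.
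\begin{itemize}
\item An \emph{entry} leaves $V_-$ with $\omega\in(0,\pi/4]$ and ends on the right side with $\omega=3\pi/4$. Its mirror image in the $Y$-axis, traversed backwards, is an \emph{exit}.
\item A \emph{cap} has $C\le b$ and goes from the right side to the left side as $\omega$ runs over $[3\pi/4,5\pi/4]$.
\item A \emph{cup} has $C\ge0$ and goes from the left side to the right side as $\omega$ runs over $[-3\pi/4,3\pi/4]$.
\item An \emph{oval} is a full period of an arc with $C=0$, where $r<1$. It is a closed convex curve.
\end{itemize}
An arc joining the two sides as a cap or a cup does has both ends at one height, so it is symmetric about the $Y$-axis. The condition that it fit between the sides is therefore the vanishing of, respectively,
\[
\gcap(C)=-I_{3\pi/4}^{\pi}(C)-Z(C),\qquad \gcup(C)=I_0^{3\pi/4}(C)-Z(C).
\]
We consider $\gcap$ for $r-1<C\le1-b$, and $\gcup$ for $|C|<1-r$. For $r<1$, direct integration gives
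\begin{equation}\label{eq: r0}
\gcap(0)=\gcup(0)=\arsinh\frac{b}{\sqrt{1-2b^2}}-\arccos b .
\end{equation}
This increases with $r$ and vanishes at a single value $r_0\approx0.837$.

\begin{Lemma}\label{lem: arcs}
\begin{enumerate}
\item For each $r$ there is at most one entry.
\item We have $\gcap'<0$ for $C\le b$, and $\gcap<0$ for $C\ge b$.
\item The difference $\gcup-\gcap=I_0^\pi$ has the sign of $C$.
\item We have $\gcup'>0$ at every zero of $\gcup$ in $[0,1-r)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Viewing the entry as a graph over $Y$, it reaches the right side exactly when $\int_0^{\pi-Z}(1+\cot\omega)\,dY=2\pi$, where $\cos\omega=(\cos Y-C)/r$. The integrand is positive, and both it and the upper limit decrease strictly with $C$.

(2) Put $v=C+r\cos\omega$ with $\omega\in[3\pi/4,\pi]$. If $C\le b$, then $v\le0$, so $G'(v)\le0$; also $Z'>0$. If $b\le C\le1-b$, then $r\le1/\sqrt2$, $1-v\ge\sqrt2\,r$ and $1+v\ge1-0.3r\ge r$. Hence $rG(v)<1$ and $-I_{3\pi/4}^\pi<\pi/4<Z$.

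(3) Pair $\omega$ with $\pi-\omega$, and use that $G$ is even and increasing on $[0,1)$.

(4) Write $I=I_0^{3\pi/4}$ and let $C\ge0$. Suppose that $G_a=G'-aG$ is nondecreasing on $[C-b,1)$ for some constant $a$. Pairing $\omega$ with $\pi-\omega$ on $[\pi/4,3\pi/4]$ gives
\begin{equation}\label{eq: pairing}
I'-aI\ \ge\ r\int_0^{\pi/4}\cos\omega\;G_a(C+r\cos\omega)\,d\omega\ \ge\ b\,G_a(C+b).
\end{equation}
The case $a=0$ shows that $I(C)\ge I(0)$, which is the first term on the right of \eqref{eq: r0}.

At a zero of $\gcup$ we have $I=Z$, and we must show that $I'>Z'=1/\sin Z$. We first claim that
\begin{equation}\label{eq: Zbound}
Z\ge0.93\qquad\text{and}\qquad Z-b\ge0.34 .
\end{equation}
For $b\le0.59$ this follows from $Z\ge\arccos b$. For $b\ge0.59$ it follows from $Z\ge I(0)$, because $I(0)-b$ increases with $b$ and $I(0)>0.93$ at $b=0.59$.

Suppose $Z\le\pi-0.93$. For $0\le v<1$ the tangent line bound $15v^3\ge7.2v-1.92$ gives
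\[
4(1+2v^2)-15v(1-v^2)\ge8v^2-7.8v+2.08>0 .
\]
Equivalently, $G''>\frac{15}4|G'|$. So \eqref{eq: pairing} applies with $a=15/4$, and $G_a(C+b)\ge G_a(0)=-a$. By \eqref{eq: Zbound},
\[
I'\ge\tfrac{15}4(Z-b)\ge1.275>1/\sin0.93\ge1/\sin Z .
\]
Suppose instead $Z>\pi-0.93$, so that $C-b=|\cos Z|>0$. The ratio $G'/G=v/(1-v^2)$ is increasing. Let $a=|\cos Z|/\sin^2Z$ be its value at $C-b$. Then $G_a$ is nonnegative and nondecreasing on $[C-b,1)$, and \eqref{eq: pairing} gives $I'\sin Z\ge Z|\cot Z|>2.2\cot0.93>1$.
\end{proof}

The function $\gcap$ tends to $+\infty$ as $C\downarrow r-1$, and $\gcup$ does so as $C\uparrow1-r$. By Lemma \ref{lem: arcs} and \eqref{eq: r0}, a cup therefore exists if and only if $r\le r_0$. In that case the cap and the cup are unique, their constants depend continuously on $r$, and
\[
C_{\rm cap}\le0\le C_{\rm cup}.
\]
So the cap starts no lower than the cup ends. Joining them along the two sides gives a closed convex $C^1$ curve $\Gamma_r\subset Q^+$.

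\begin{theorem}\label{thm: synthesis}
Let $\Phi>2\pi/3$. Up to reflection in the $X$-axis, every minimizer has one of the following forms for some $r>0$.
\begin{enumerate}
\item[(i)] It is a single arc from $V_-$ to $V_+$, symmetric about the $Y$-axis, with total turning less than $2\pi$.
\item[(ii)] It consists of the entry, the cap, $k\ge0$ laps of $\Gamma_r$, and the exit, joined by possibly trivial segments of the sides. At most one oval is inserted, at a point where it is tangent to a side.
\end{enumerate}
If $k\ge1$ or an oval is present, then $r\le r_0$.
\end{theorem}

\begin{proof}
The times at which $\omega\in\pi\mathbb Z$ are free, and they cut $\gamma$ into $2N$ \emph{branches} on which $Y$ alternately rises and falls. By Proposition \ref{prop: regular}, a rising branch can touch only the right side and a falling branch only the left. Call a branch free if it contains no contact time.

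\emph{The case $N=1$.} The branches are graphs $X=X_1(Y)$ and $X=X_2(Y)$ over a common interval. Replace them by $\pm\frac12(X_1-X_2)$. The new curve lies in $Q$ and has the same $W$. By strict convexity of $p\mapsto\sqrt{1+p^2}$, it is shorter unless $X_1=-X_2$. So $\gamma$ is symmetric. Either both branches are free, which is (i), or both touch a side.

\emph{Free branches when $N\ge2$.} We have $C>1-r$ at both ends of $\gamma$, and $C<1-r$ at each interior minimum of $Y$. By Proposition \ref{prop: regular}(4), the first and last branches must therefore touch a side.

We claim that at most one other branch is free. Consider normal variations $\chi n$, with $\chi\in H^1$ compactly supported in the free times. The second variation of $|\gamma|-W/r$ is
\[
\mathcal Q(\chi)=\int(\dot\chi^2+U\chi^2)\,dt,\qquad U=\frac{\cos Y\cos\omega}{r}-\dot\omega^2 .
\]
The constraint is regular on these variations, so minimality gives $\mathcal Q(\chi)\ge0$ whenever $\int\chi\sin Y\,dt=0$. The function $\sin\omega$ solves $\ddot\chi=U\chi$ at free times and vanishes at both ends of each inner branch. If two inner branches were free, some nonzero combination $\chi$ of the restrictions of $\sin\omega$ to them would satisfy $\int\chi\sin Y\,dt=0$ and $\mathcal Q(\chi)=0$. This $\chi$ would minimize $\mathcal Q$ under the constraint. It would then solve $-\ddot\chi+U\chi=\mathrm{const}\cdot\sin Y$ at free times, and so be $C^1$. But it has a corner where its support begins, since $\dot\omega>0$ there. This proves the claim.

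If one inner branch is free, its two neighbors touch the same side. Between these contacts $C$ is constant and $\omega$ increases by $2\pi$, so the contacts have the same height and coincide. Hence $I_0^\pi(C)=0$, and $C=0$ by Lemma \ref{lem: arcs}(3). This piece is an oval, and we delete it.

\emph{Identifying the arcs.} Outside case (i), we now have a curve all of whose branches touch a side. It begins with the entry and ends with the exit. Its other free pieces cross from side to side, alternately over a maximum and under a minimum of $Y$.

Each rising branch has $C\le1-b$ from the angle $\pi/4$ onward. So each upper piece has $C\le1-b$ and $\gcap(C)=0$. By Lemma \ref{lem: arcs}(2) it is the unique cap. A lower piece has $\gcup(C)=0$, and $C\ge C_{\rm cap}$ because a cap follows it. Then $\gcap(C)\le0$, so $C\ge0$ by Lemma \ref{lem: arcs}(3). Thus it is the unique cup, and $r\le r_0$. Finally, if an oval was deleted, monotonicity of $C$ gives $C_{\rm cap}\le0$. Hence $\gcap(0)\le0$ and again $r\le r_0$.
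\end{proof}

\begin{Corollary}
For $\Phi>2\pi/3$, no motion along $\mathcal T$ is optimal. In fact a minimizer meets the hypotenuse only at its two endpoints.
\end{Corollary}

\subsection{Sharp Energy Bounds}
Define
\[
h=\inf_{0<r\le r_0}\frac{|\Gamma_r|}{W(\Gamma_r)} .
\]

\begin{theorem}\label{thm: bounds}
The infimum $h$ is attained, and $1.66<h<1.9$. Every stroke satisfies $|\gamma|\ge h\,W(\gamma)$. For $\Phi=2\pi/3+\varepsilon$ with $\varepsilon>0$,
\begin{equation}\label{eq: main}
2\pi+\max\big\{(576\,\varepsilon)^{1/3},\ 12h\,\varepsilon\big\}\ \le\ \ell(\Phi)\ \le\ 12h\,\Phi+2\pi h .
\end{equation}
Moreover $\ell(\Phi)=2\pi+(1+o(1))(576\,\varepsilon)^{1/3}$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
\emph{The linear lower bound.} Remove the laps of $\Gamma_r$ and the oval, if any, from a minimizer. What remains is a symmetric lasso with two branches. Its rising branch is a concave graph $X_1(Y)$ that starts at $-\pi$ and ends at $0$ with negative slope. So $X_1$ has one other zero, and it is increasing up to that zero. The lasso thus splits into a convex loop and a path from $V_-$ to $V_+$ along which $X$ increases. This path has length at least $2\pi$ and $W\le8\pi$.

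By \eqref{eq: green}, the convex loop and the oval each contribute at most $2\pi$ to $W$. The laps of $\Gamma_r$ therefore contribute at least $12\Phi-12\pi$, and so $\ell(\Phi)\ge h(12\Phi-12\pi)$. Now let $\gamma$ be any stroke with $W(\gamma)>0$. Repeating it $j$ times gives $j|\gamma|\ge h(jW(\gamma)-12\pi)$ for large $j$, whence $|\gamma|\ge hW(\gamma)$. Apply this to all the closed pieces of the minimizer, which together have $W\ge12\varepsilon$. We obtain $\ell(\Phi)\ge2\pi+12h\varepsilon$.

\emph{The constant $h$.} The inequality for strokes and Example \ref{ex: octagon} give $h<1.9$. As $r\to0$, the integrals in $\gcap$ and $\gcup$ tend to zero unless $C\to\pm1$. Hence $C_{\rm cap}\to-1$ and $C_{\rm cup}\to1$. The convex curves $\Gamma_r$ then converge to $\mathcal T$, whose ratio is $1+\sqrt2>1.9$. By continuity, some $\Gamma_r$ attains $h$. Running around it $\lceil12\Phi/W(\Gamma_r)\rceil$ times proves the upper bound in \eqref{eq: main}, since $|\Gamma_r|=hW(\Gamma_r)\le2\pi h$.

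Let this $\Gamma_r$ enclose the area $2\pi\tau$. Among subsets of $Q^+$ of that area, the strip $|Y-\pi/2|\le\tau$ maximizes $\iint\sin Y$, with value $2\pi\sin\tau$. The isoperimetric inequality gives $h\ge\sqrt{2\tau}/\sin\tau$. This exceeds $1.66$, because $\sin^2\tau<0.725\,\tau$ for $\tau>0$.

\emph{The cube-root lower bound.} Let $m$ be the maximum of $\sin(Y/2)$ on a minimizer, and put $v=\sin(Y/2)/m\in[0,1]$. Then $f=4-2m^2v^2$. Since the curve runs from $V_-$ to $V_+$, we have $-2\int v^2\,dX=12\varepsilon/m^2$. The vector $(1-2v^2,\,2v\sqrt{1-v^2})$ has unit length, $|dY|\ge2m|dv|$, and $v$ goes from $0$ to $1$ and back. Therefore
\[
|\gamma|\ge\int(1-2v^2)\,dX+\int2v\sqrt{1-v^2}\,|dY|\ \ge\ 2\pi+\frac{12\varepsilon}{m^2}+\frac{8m}3\ \ge\ 2\pi+(576\,\varepsilon)^{1/3},
\]
where the last step is the inequality of arithmetic and geometric means.

\emph{Sharpness of the cube root.} For small $m$, take the unit-speed curve
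\[
X=t-2m\tanh(t/m),\qquad Y=2m\sech(t/m),\qquad |t|\le1,
\]
and join its ends to $V_\pm$ by segments. The result lies in $Q$ and has length $2\pi+4m+o(m)$. Also
\[
W-8\pi=-2m^3\int_{\mathbb R}\sech^2t\,(1-2\sech^2t)\,dt+o(m^3)=\tfrac43m^3+o(m^3).
\]
Thus $\varepsilon\sim m^3/9$, that is, $4m\sim(576\,\varepsilon)^{1/3}$.
\end{proof}

The theorem measures exactly how far the triangle can be improved at both ends of the range.

\begin{Corollary}
As $\Phi\downarrow2\pi/3$, the energy of the motion proposed in \cite{BCSW}, divided by the least energy, tends to $(\frac74+\sqrt2)^2\approx10.01$. As $\Phi\to\infty$, the least energy, divided by the energy of repeated laps of $\mathcal T$, tends to $h^2/(1+\sqrt2)^2\in(0.47,0.62)$.
\end{Corollary}

\begin{proof}
Just above $2\pi/3$ the proposed motion is one lap of $\mathcal T$ followed by part of the hypotenuse. Its length tends to $2\pi(1+\sqrt2)+3\pi/2$, while $\ell\to2\pi$. The second limit follows from \eqref{eq: main}.
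\end{proof}

Numerical quadrature gives $h\approx1.84$, attained near $r=0.54$, so the second limit is about $0.58$. No proof uses this value.

\subsection{Normal Extremals}
We now drop the constraint on the legs and turn to the path in the $xy$-plane. The tangent angle $\alpha$ of an Euler elastica obeys the pendulum equation in arc length. Its curvature therefore satisfies
\begin{equation}\label{eq: elastica}
\kappa^2=a_0+a_1T+\bar a_1T^{-1},\qquad T=e^{i\alpha},
\end{equation}
with constants $a_0\in\mathbb R$ and $a_1\in\mathbb C$, where $a_1\neq0$ unless $\kappa$ is constant.

\begin{theorem}\label{thm: elastica}
Consider a normal extremal of \eqref{eq: motion} for the cost $E$, with no constraint on the legs. If on some time interval $z(t)$ is a regular curve contained in an Euler elastica, then it is part of a line or a circle.
\end{theorem}

\begin{proof}
Use the coordinates $(x,y,\beta,\delta,\sigma)$. The momenta $p_x,p_y$ and $\mu=p_\sigma$ are constant, and after a rotation $(p_x,p_y)=(\rho,0)$. After rescaling time and covector, the extremal is an orbit of the Hamiltonian $\frac12(u^2+w^2)$ on the level $u^2+w^2=1$, where
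\[
u=\dot\delta=p_\delta+\frac{\rho s\cos\beta}{2-c^2},\qquad
w=\dot\sigma=\mu+\frac{1+c^2}3\,p_\beta+\frac{\rho c\sin\beta}3 .
\]
If $\delta$ is constant, \eqref{eq: motion} gives a circle. Otherwise we use $\delta$ as the independent variable on a small interval where $s,c,u$ and $5c^2-1$ do not vanish. Put $\eta=(w-\mu)/(1+c^2)$ and $\zeta=e^{i\beta}$. Hamilton's equations give
\begin{equation}\label{eq: reduced}
\eta'=\rho\,g\sin\beta,\qquad \beta'=\frac{1+c^2}{3}\,\frac wu,\qquad g=\frac{s\,(5c^2-1)}{3(2-c^2)(1+c^2)^2}.
\end{equation}
With $S=|z'|$ we also have
\begin{equation}\label{eq: speed}
ST=\zeta\Big(\frac s{2-c^2}-\frac{ic\,\beta'}{1+c^2}\Big),\qquad
S^2=\Big(\frac s{2-c^2}\Big)^2+\Big(\frac{c\,\beta'}{1+c^2}\Big)^2,\qquad
\kappa^2S^2=-\Big(\frac{T'}T\Big)^2 .
\end{equation}
Assume that \eqref{eq: elastica} holds with $a_1\ne0$. We will show that $\beta$ is constant, so that $z$ moves on a line.

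Let $K=\mathbb C(e^{i\delta})$. We use two facts about a nonzero function algebraic over $K$. Its logarithmic derivative stays bounded as $c\to\infty$. At a finite point $\delta_0$, the Puiseux series of its derivative has no term $(\delta-\delta_0)^{-1}$. Note that $g$ has simple poles at the complex points where $c^2=2$.

\emph{Step 1: $\zeta$ is algebraic over $K(\eta)$.} By \eqref{eq: speed} we have $\alpha=\beta+\psi$ up to a constant, where
\[
\psi(\delta,\eta)=-\arctan\frac{c\,(2-c^2)\,w}{3su},\qquad \psi_\eta\ne0 .
\]
Hence $\alpha'=\beta'+\psi_\delta+\rho g\psi_\eta\sin\beta$. The functions $S$, $e^{i\psi}$, $\beta'$, $\psi_\delta$ and $\psi_\eta$ are algebraic over $K(\eta)$. So \eqref{eq: elastica} is a Laurent polynomial equation for $\zeta$ with coefficients algebraic over $K(\eta)$. It is nontrivial: the coefficient of $\zeta^2$ is nonzero if $\rho\ne0$, and that of $\zeta$ is nonzero if $\rho=0$.

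\emph{Step 2: $\eta$ and $\zeta$ are algebraic over $K$.} If $\rho=0$, then $\eta$ is constant and we are done. Suppose $\rho\ne0$ and $\eta$ is transcendental over $K$. By Step 1, we can expand $\zeta$ and $u$ as Puiseux series in $1/\eta$ with coefficients in $\overline K$. Differentiation in $\delta$ acts on such series as $\partial+\eta'\,d/d\eta$, where $\partial$ differentiates the coefficients; indeed the two derivations agree on $K(\eta)$, hence on its algebraic extensions.

Write $\zeta=\zeta_0\eta^m(1+o(1))$, where $o(1)$ denotes terms of negative degree in $\eta$. Replacing $\beta$ by $-\beta$ changes only signs in \eqref{eq: reduced}, so we may assume $m\ge0$. Since $w/u=\pm i+o(1)$, we have $\zeta'/\zeta=q+o(1)$ with $q=\pm(1+c^2)/3$. Differentiating the series instead gives
\[
q=\frac{\zeta_0'}{\zeta_0}\pm\frac{\rho g}{2i}\,\frac{\zeta-\zeta^{-1}}{\eta}\,\big(m+o(1)\big)+o(1).
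\]
If $m>1$, the right side has positive degree, which is impossible. If $m<1$, then $\zeta_0'/\zeta_0=q$, which is unbounded as $c\to\infty$. If $m=1$, then $\tau=1/\zeta_0$ satisfies $\tau'+q\tau=\pm\rho g/2i$. At a point where $c^2=2$, the derivative of the Puiseux series $\tau\exp\int q$ would then have a simple pole. All three cases are impossible.

\emph{Step 3: $\beta$ is constant.} All the functions in \eqref{eq: elastica}--\eqref{eq: speed}, with $\beta$ entering through $\zeta$ and $\beta'$, are now meromorphic on one compact Riemann surface, and these identities hold on all of it. As $c\to\infty$, $\beta'$ is bounded, so $w=O(c^{-2})$. If $\rho=0$, then $w=\mu+\eta(1+c^2)$ with $\eta$ constant. This forces $w=0$, so $\beta$ is constant.

Let $\rho\ne0$. As $c\to\infty$, both $\eta$ and $\eta'$ are $O(c^{-2})$, while $|g|\asymp|c|^{-3}$. Hence
\begin{equation}\label{eq: growth}
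\sin\beta=O(c).
\end{equation}
At a finite point $\delta_0$, the \emph{order} of a function will mean its leading exponent in $\delta-\delta_0$.

Suppose $\zeta$ has order $j\ne0$ at $\delta_0$. Then $\beta'$ has order $-1$, so $u/w$ has order at least $1$ and $w=\pm1+O((\delta-\delta_0)^2)$. Thus $(1+c^2)^2\eta'=(1+c^2)w'+2cs(w-\mu)$ is bounded, although $\sin\beta$ is not. By \eqref{eq: reduced}, $s(5c^2-1)$ must vanish at $\delta_0$, so $c^2$ is $1$ or $1/5$ there. By \eqref{eq: speed}, $S$ then has order $-1$, $T$ has order $j$, and $\kappa^2$ has order $0$. But the right side of \eqref{eq: elastica} has order $-|j|$. This contradiction shows that $\sin\beta$ is finite at every finite point.

Suppose $\sin\beta\not\equiv0$, and let $j\ge0$ be its order at a point where $c^2=2$. Then $\eta'$ has order $j-1$, so $j\ne0$. If $j<1$, then $\beta'$ and $w'$ also have order $j-1$. It follows that $u$ has order $1-j$, so $w\mp1$ has order $2-2j$ and $w'$ has order $1-2j$. Comparing the two orders of $w'$ gives $j=2/3$. In every case, then, $j\ge2/3$.

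Consequently $\sin^3\beta/(2-c^2)^2$ has no poles at finite points, and by \eqref{eq: growth} it vanishes at $c=\infty$. It is therefore identically zero, a contradiction. So $\sin\beta\equiv0$ and $\beta$ is constant.
\end{proof}

\section{Discussion and Conclusions}

In this model a turn changes character at $120^\circ$. Up to that angle one sweep of the two legs is optimal. Beyond it the legs must make a loop, and the first extra degree is expensive. Long turns are made most cheaply by repeating a rounded stroke, and no motion can do better by more than a bounded length. The motion of two laps of $\mathcal T$ and the hypotenuse satisfies \eqref{eq: multiplier} with $\lambda_0=0$, which may be why a local solver returned it.

An elastica does appear in the problem, but in the plane of leg angles: the curve that makes the cube-root bound sharp is Euler's borderline elastica. For the swimmer's own path, Theorem \ref{thm: elastica} shows that the resemblance seen in \cite{BCSW} can only be approximate. The theorem does not address abnormal extremals, or arcs on which a leg rests against its limit.

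Some questions remain. Theorem \ref{thm: synthesis} lists the possible minimizers, but we have not found the angles at which the number of laps changes, nor decided whether the oval actually occurs. Our results also rely on the quadratic cost. It would be of interest to know whether the threshold behavior persists for the mechanical energy of \cite{BCRT}, and for a swimmer with six legs.

\end{document}
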